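\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\AAA}{\mathcal A}
\newcommand{\SSS}{\mathcal S}
\newcommand{\ZZZ}{\mathcal Z}

\title{QPLEX Decision Processes: A Short Proof of the Natural Gradient Guarantee via a Matrix Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dieker, Hackman, Wang, and Yan that, in a nonlinear Markov decision problem, the natural gradient and its block-diagonal approximation agree asymptotically near a pure policy.
We show that the Fisher information matrix $F$ and its approximation $K$ satisfy $K\preceq F\preceq K+cK^2$.
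Their pseudoinverses therefore differ by at most $c$ in norm, and the theorem follows because the ordinary gradient tends to zero.
The argument needs no recursion for $F$, no formula for a pseudoinverse, and no policy gradient theorem.
It also removes the rank hypothesis and gives a linear rate of convergence, which a two-period example shows to be sharp.
\end{abstract}

\section{Introduction}

This paper concerns the performance guarantee for a policy optimization method of Dieker, Hackman, Wang, and Yan \cite{DHWY}.
Their QPLEX decision processes describe controlled queues by \emph{nonlinear} Markov decision problems, in which transitions and rewards depend on the distribution of the current state.
The Fisher information matrix $F$ of a trajectory then couples the time periods and is costly to invert.
Their exponentiated Q-ascent algorithm replaces it by the block-diagonal matrix $K$ that accounts for the actions only.
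The main guarantee \cite[Theorem~5]{DHWY} says that, for the expected total reward $J$, the difference between the ascent directions $F^\dagger\nabla J$ and $K^\dagger\nabla J$ vanishes as a softmax policy approaches a pure policy.

The difficulty is that $F$ and $K$ both tend to zero, so their pseudoinverses diverge.
The proof in \cite{DHWY}, the only one we know of, first expresses the blocks of $F$ through a backward matrix recursion and computes $K^\dagger$ explicitly.
It then finds the limit of $K^\dagger F$ block by block.
Finally, under a rank hypothesis, it applies an identity for $(K^\dagger F)^\dagger$ and the continuity of pseudoinversion at constant rank.

We replace these calculations with one inequality.
When the softmax parameters move in a direction $v$, the vector $Kv$ records the rate at which probability mass is shifted between actions.
The state distributions respond only to this shift, so they move at rate $O(\|Kv\|)$.
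The information carried by the transitions is quadratic in that rate, which gives
\[
K\preceq F\preceq K+cK^2,\qquad\text{and hence}\qquad 0\preceq K^\dagger-F^\dagger\preceq cI.
\]
The second statement is the matrix form of $1/\lambda-1/(\lambda+c\lambda^2)\le c$.
Thus the two ascent directions differ by at most $c\|\nabla J\|$, and $\nabla J$ tends to zero.

This proves the guarantee with a rate and without the rank hypothesis.
For completeness, we also give a brief derivation of the other theorem in \cite{DHWY}, the policy gradient theorem, although our proof of the guarantee does not use it.

\subsection{Literature Review}

\paragraph{Nonlinear Markov chains and control.}
Markov processes with distribution-dependent transitions go back to McKean \cite{McKean}.
For controlled finite-state models, Meunier, Pham, and Reisinger \cite{MPR} give a likelihood-ratio formula for the policy gradient, while \cite{DHWY} gives a backward scheme that extends the classical theorem of \cite{Sutton}.
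Our derivation of that scheme is the standard adjoint argument of optimal control \cite{BrysonHo}, and we claim no novelty for it.

\paragraph{Natural gradient policy optimization.}
Kakade \cite{Kakade} brought Amari's natural gradient \cite{Amari} to policy optimization.
Bagnell and Schneider \cite{BS} and Peters, Vijayakumar, and Schaal \cite{PVS} related Kakade's metric to the Fisher information of trajectories; in our notation, $F=K$ for ordinary Markov decision problems.
See \cite{MM} for a geometric account.
We rely on the well-known fact that the Jacobian of the softmax map equals its Fisher information matrix, which also underlies the closed-form natural gradient update in \cite{AKLM}.

\paragraph{Information and matrix inequalities.}
We use the chain rule for Fisher information (see, e.g., \cite{Zamir}), proving the case we need, and the fact that inversion reverses the order of positive definite matrices \cite{HJ}.
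Versions of the latter for generalized inverses are treated in \cite{BPS}.

Our proof shares two ingredients with \cite{DHWY}: the orthogonality of scores, and the use of support conditions to bound the transition scores.
Our estimate (\ref{eq:sensitivity}) also has a counterpart there, namely the boundedness of $K^\dagger$ applied to the gradients of the state distributions.
The new step is to bound $F-K$ by a multiple of $K^2$ and to invert this inequality.

\subsection{Notation and Terminology}
\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $A^\dagger$ for the Moore--Penrose inverse of $A$.
For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.
A dot denotes the derivative with respect to the policy parameters in a direction $v$, so that $\dot J=v^\top\nabla J$.

We call a function $f$ on a convex set $D$ \emph{smooth} if there is a continuous map $\nabla f$ on $D$ with $f(y)=f(x)+\nabla f(x)^\top(y-x)+o(\|y-x\|)$ as $y\to x$ within $D$.
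This is all we need from the smooth extension property of \cite{DHWY}.

Two standard facts are used.
\begin{enumerate}
\item[(F1)] A nonnegative differentiable function on an open set has derivative zero wherever it vanishes.
\item[(F2)] If $A$ and $B$ are positive definite and $A\preceq B$, then $B^{-1}\preceq A^{-1}$ \cite[Corollary~7.7.4]{HJ}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:tabular} states the matrix inequality and the performance guarantee.
Section~\ref{sec:example} tests the rate and the hypotheses on an example.
The proofs are in the appendix.

\section{Nonlinear Markov Decision Problems}
\label{sec:model}

This section sets out the framework of \cite{DHWY}.

\subsection{Definition}

The model has the following elements:
\begin{itemize}
\item A horizon $T$, finite sets $\SSS$ of states and $\AAA$ of actions, and an initial pmf $\mu^{(0)}$ on $\SSS$.
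\item Kernels $p^{(t)}_\mu(s'|s,a)$ and rewards $r^{(t)}_\mu(s,a)$ for $0\le t<T$, and terminal rewards $r^{(T)}_\mu(s)$. Each is a function of a pmf $\mu$ on $\SSS$ and is smooth on $\{\mu:\mu(s)>0\}$.
\item Policies $\pi^{(t)}(a|s)$ for $0\le t<T$, each smooth in its own parameter $\theta^{(t)}$, which ranges over a convex set.
\end{itemize}
We usually suppress the dependence on the parameters.
The state distributions and the expected total reward are
\begin{align}
\mu^{(t+1)}(s')&=\sum_{s,a}\mu^{(t)}(s)\,\pi^{(t)}(a|s)\,p^{(t)}_{\mu^{(t)}}(s'|s,a),\label{eq:forward}\\
J&=\sum_{t<T}\sum_{s,a}\mu^{(t)}(s)\,\pi^{(t)}(a|s)\,r^{(t)}_{\mu^{(t)}}(s,a)+\sum_s\mu^{(T)}(s)\,r^{(T)}_{\mu^{(T)}}(s).\label{eq:J}
\end{align}
A trajectory $(S^{(0)},A^{(0)},\ldots,S^{(T)})$ has probability
\begin{equation}
\label{eq:q}
q=\mu^{(0)}(S^{(0)})\prod_{t<T}\pi_t\,p_t,\qquad
\pi_t=\pi^{(t)}(A^{(t)}|S^{(t)}),\qquad
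p_t=p^{(t)}_{\mu^{(t)}}(S^{(t+1)}|S^{(t)},A^{(t)}).
\end{equation}
By (\ref{eq:forward}), the pmf of $S^{(t)}$ under $q$ is $\mu^{(t)}$.

Every summand in (\ref{eq:forward}) and (\ref{eq:J}) has the form $\mu^{(t)}(s)\,\pi\,f(\mu^{(t)})$, where $f$ is a kernel entry or a reward at $s$, and $\pi$ is $\pi^{(t)}(a|s)$, or $1$ if $t=T$.
Its derivative is
\begin{equation}
\label{eq:product}
\dot\mu^{(t)}(s)\,\pi f+\mu^{(t)}(s)\,\dot\pi f+\mu^{(t)}(s)\,\pi\,(\nabla f)^\top\dot\mu^{(t)}.
\end{equation}

\paragraph{States of probability zero.}
The model assumes nothing about $f$ where $\mu(s)=0$.
The gradient calculation in \cite[Appendix~A.1]{DHWY} tacitly takes (\ref{eq:product}) to hold at such states too, with the last term read as zero, and we adopt the same convention.
It is valid, for instance, if $f$ is continuous at $\mu^{(t)}$.

When the parameters range over an open set, as in Section~\ref{sec:tabular}, it suffices that $f$ be locally bounded.
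Indeed, $\mu^{(t)}(s)$ then has value and derivative zero by (F1), and so does the summand.
This covers all kernels, so the $\mu^{(t)}$ are differentiable by induction on $t$.
In that setting the convention only restricts unbounded rewards such as $1/\mu(s)$, for which $J$ need not even be continuous.

\subsection{The Policy Gradient Theorem}

Fix the policy parameters and define, backward in time,
\begin{align*}
\sigma^{(T)}(s)&=r^{(T)}_{\mu^{(T)}}(s)+\sum_{\tilde s}\mu^{(T)}(\tilde s)\,\frac{\partial r^{(T)}_\mu(\tilde s)}{\partial\mu(s)}\bigg|_{\mu=\mu^{(T)}},\\
Q^{(t)}_\mu(s,a)&=r^{(t)}_\mu(s,a)+\sum_{s'}p^{(t)}_\mu(s'|s,a)\,\sigma^{(t+1)}(s'),\\
\sigma^{(t)}(s)&=\sum_a\pi^{(t)}(a|s)\,Q^{(t)}_{\mu^{(t)}}(s,a)+\sum_{\tilde s,a}\mu^{(t)}(\tilde s)\,\pi^{(t)}(a|\tilde s)\,\frac{\partial Q^{(t)}_\mu(\tilde s,a)}{\partial\mu(s)}\bigg|_{\mu=\mu^{(t)}}.
\end{align*}

\begin{theorem}[{\cite[Theorem~1]{DHWY}}]
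\label{thm:pgt}
For $0\le t<T$,
\[
\nabla_{\theta^{(t)}}J=\sum_{s,a}\mu^{(t)}(s)\,\big(\nabla_{\theta^{(t)}}\pi^{(t)}(a|s)\big)\,Q^{(t)}_{\mu^{(t)}}(s,a).
\]
\end{theorem}

\subsection{Natural Gradient}

The Fisher information matrix $F$ and its approximation $K$ are the symmetric matrices with
\begin{equation}
\label{eq:FK}
v^\top Fv=\E\big[(\dot q/q)^2\big],\qquad v^\top Kv=\sum_{t<T}\E\big[(\dot\pi_t/\pi_t)^2\big],
\end{equation}
where $\E$ is expectation under $q$.
The matrix $K$ is called $\tilde F$ in \cite{DHWY}.
The \emph{natural gradient} and the \emph{approximate natural gradient} are, respectively,
\[
\widehat\nabla J=F^\dagger\nabla J,\qquad\widetilde\nabla J=K^\dagger\nabla J.
\]

\section{State-Partitioned Tabular Policies}
\label{sec:tabular}

This section compares the two ascent directions for the policy class to which the guarantee applies.

\subsection{Preliminaries}

Partition $\SSS$ into sets $\SSS_z$, $z\in\ZZZ$.
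A \emph{state-partitioned tabular policy} $\theta$ assigns a pmf $\theta^{(t)}_z$ on $\AAA$ to each pair $(t,z)$, and sets $\pi^{(t)}(a|s)=\theta^{(t)}_z(a)$ for $s\in\SSS_z$.
It is \emph{pure} if all these pmfs are point masses.
The softmax parameterization $\theta=\theta(\gamma)$ is
\[
\theta^{(t)}_z(a)=\frac{\exp(\gamma^{(t)}_{z,a})}{\sum_{\tilde a}\exp(\gamma^{(t)}_{z,\tilde a})},\qquad\gamma\in\R^{T|\ZZZ||\AAA|}.
\]
From now on, dots, gradients of $J$, and the matrices $F$ and $K$ all refer to $\gamma$.
(In \cite{DHWY} each $\gamma^{(t)}_z$ is centered, but derivatives are taken in the full space, as here.)

Differentiating the softmax gives
\[
\dot\theta^{(t)}_z(a)=\theta^{(t)}_z(a)\Big(v^{(t)}_{z,a}-\sum_{\tilde a}\theta^{(t)}_z(\tilde a)\,v^{(t)}_{z,\tilde a}\Big).
\]
By (\ref{eq:FK}), the pair $(t,z)$ therefore contributes to $v^\top Kv$ the variance of $v^{(t)}_z$ under $\theta^{(t)}_z$, with weight $\mu^{(t)}(\SSS_z)$.
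So $K$ is block diagonal with blocks
\begin{equation}
\label{eq:block}
\mu^{(t)}(\SSS_z)\Big(\diag(\theta^{(t)}_z)-\theta^{(t)}_z(\theta^{(t)}_z)^\top\Big).
\end{equation}
Comparing the last two displays, we obtain the identity on which the proof rests:
\begin{equation}
\label{eq:key}
(Kv)^{(t)}_{z,a}=\mu^{(t)}(\SSS_z)\,\dot\theta^{(t)}_z(a).
\end{equation}

\subsection{Performance Guarantee}

Consider a sequence $\{\gamma_n\}$ with $\theta(\gamma_n)\to\theta^*$.
Write $\mu^{(t)}_n$ and $\mu^{(t)}_*$ for the state distributions under $\theta(\gamma_n)$ and $\theta^*$.
Then $\mu^{(t)}_n\to\mu^{(t)}_*$ by induction on $t$: a summand of (\ref{eq:forward}) converges by continuity if $\mu^{(t)}_*(s)>0$, and tends to zero otherwise.
With
\[
R^{(t)}(\mu)=\{(s,a,s'):\mu(s)>0,\ p^{(t)}_\mu(s'|s,a)>0\},
\]
the two support conditions of \cite[Theorem~5]{DHWY} require that, for all large $n$,
\begin{enumerate}
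\item[(S)] $\mu^{(t)}_n$ and $\mu^{(t)}_*$ have the same support for $0\le t\le T$;
\item[(R)] $R^{(t)}(\mu^{(t)}_n)=R^{(t)}(\mu^{(t)}_*)$ for $0\le t<T$.
\end{enumerate}

The next proposition does not involve the rewards, and $\theta^*$ need not be pure.

\begin{proposition}
\label{prop:sandwich}
Suppose that $\theta(\gamma_n)\to\theta^*$ and that (R) holds.
There is a constant $c>0$ such that, at $\gamma_n$ for all large $n$,
\[
K\preceq F\preceq K+cK^2\qquad\text{and}\qquad0\preceq K^\dagger-F^\dagger\preceq cI.
\]
\end{proposition}

The two ascent directions thus merge whenever $\nabla J\to0$.
This is the case near a pure policy, which gives the guarantee.

\begin{theorem}
\label{thm:main}
Suppose that $\theta(\gamma_n)\to\theta^*$ with $\theta^*$ pure, and that (S) and (R) hold. Then
\[
\big\|\widehat\nabla J(\gamma_n)-\widetilde\nabla J(\gamma_n)\big\|=O\big(\|\theta(\gamma_n)-\theta^*\|\big).
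\]
In particular, the left-hand side tends to zero.
\end{theorem}

\paragraph{The rank hypothesis.}
The theorem in \cite{DHWY} also assumes that the set $\mathcal U$ of pairs $(t,z)$ with $\mu^{(t)}_n(\SSS_z)=0$ is eventually constant, and that the null space of $F$ is a fixed subspace of dimension $T|\ZZZ|+(|\AAA|-1)|\mathcal U|$.
For large $n$ this follows from (R).
That condition fixes $\mathcal U$, and Proposition~\ref{prop:sandwich} shows that $F$ has the same null space as $K$.
By (\ref{eq:block}), this space consists of the $v$ with $v^{(t)}_{z,a}$ constant in $a$ for each $(t,z)\notin\mathcal U$.

\paragraph{The terminal time.}
Condition (S) is imposed in \cite{DHWY} ``for all $t$,'' and we read this as including $t=T$.
For $t<T$ it already follows from (R), and without $t=T$ the conclusion can fail; see Section~\ref{sec:example}.
Under (R) alone, the \emph{relative} error still vanishes at the same rate.
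Indeed, the common null space gives $\widetilde\nabla J-\widehat\nabla J=(K^\dagger-F^\dagger)K\,\widetilde\nabla J$, which has norm at most $c\,\|K\|\,\|\widetilde\nabla J\|$.

\section{A Two-Period Example}
\label{sec:example}

This section shows that the rate is sharp and that support conditions are needed. It is not used in the proofs.

\subsection{Problem Description}

Let $T=2$, $\SSS=\AAA=\{0,1\}$, and $|\ZZZ|=1$, and start in state $0$.
Fix $0\le\beta<1/2$ and put $b=1-2\beta$.
The probability of moving to state $1$ is $\beta+ba$ at time $0$ and $\mu(1)$ at time $1$.
The only reward is $r^{(2)}(s)=s$.
Write $x$ and $y$ for the probabilities of action $1$ at times $0$ and $1$, and set $m=\mu^{(1)}(1)=\beta+bx$, so that $J=m$.

Let $u=(-1,1)^\top$ and $k=x(1-x)$.
The second transition adds $\dot m^2/(m(1-m))$ to $v^\top Kv$; see (\ref{eq:chain}).
Hence $K$ and $F$ differ only in their time-$0$ diagonal blocks, which are $k\,uu^\top$ and $k(1+\kappa)\,uu^\top$ with $\kappa=b^2k/(m(1-m))$.
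The time-$0$ part of $\nabla J$ is $bk\,(\partial J/\partial m)\,u$, so
\begin{equation}
\label{eq:example}
\big\|\widehat\nabla J-\widetilde\nabla J\big\|=\frac b{\sqrt2}\cdot\frac\kappa{1+\kappa}\cdot\left|\frac{\partial J}{\partial m}\right|.
\end{equation}

\subsection{Results}

We approach a pure policy by letting $x=y\to0$.
The rank hypothesis of \cite{DHWY} holds in each case below.

\paragraph{Sharpness of the rate.}
For $\beta=1/4$, both (S) and (R) hold, and (\ref{eq:example}) is asymptotic to $\sqrt2\,x/3$.

\paragraph{Loss of support.}
For $\beta=0$, both conditions fail.
Here $\kappa=1$, and (\ref{eq:example}) equals $1/(2\sqrt2)$ for every $x$.

\paragraph{Loss of support at the terminal time only.}
Take $\beta=1/4$, add a state $2$, and let action $1$ at time $1$ lead to state $2$ in place of state $1$.
This changes neither $F$ nor $K$.
Let the only reward be $r^{(2)}_\mu(2)=\mu(2)^{-2}$ for $\mu(2)>0$, so that $J=1/(ym)$.
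Then (R) holds and (S) holds for $t<T$, but (\ref{eq:example}) tends to $16\sqrt2/3$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:pgt}}

Let $\rho_t$ be the time-$t$ part of (\ref{eq:J}).
For $t<T$, apply (\ref{eq:product}) to the summands of $\rho_t$ and $\mu^{(t+1)}$.
By the definitions of $Q^{(t)}$ and $\sigma^{(t)}$,
\[
\dot\rho_t+(\sigma^{(t+1)})^\top\dot\mu^{(t+1)}=(\sigma^{(t)})^\top\dot\mu^{(t)}+\sum_{s,a}\mu^{(t)}(s)\,\dot\pi^{(t)}(a|s)\,Q^{(t)}_{\mu^{(t)}}(s,a).
\]
Likewise $\dot\rho_T=(\sigma^{(T)})^\top\dot\mu^{(T)}$.
Add these equations.
Since $\dot\mu^{(0)}=0$, the terms $(\sigma^{(t)})^\top\dot\mu^{(t)}$ cancel, leaving
\[
\dot J=\sum_{t<T}\sum_{s,a}\mu^{(t)}(s)\,\dot\pi^{(t)}(a|s)\,Q^{(t)}_{\mu^{(t)}}(s,a)
\]
for every feasible direction $v$. This is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:sandwich}}

All quantities are evaluated at $\gamma_n$ with $n$ large, and the constants in $O(\cdot)$ depend on neither $n$ nor $v$.

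Let $t<T$ and $\mu^{(t)}(s)>0$.
Then $s$ is the first entry of a triple in $R^{(t)}(\mu^{(t)})$, so $\mu^{(t)}_*(s)>0$ by (R).
By smoothness, the kernel entries at $s$ and their gradients converge as $n\to\infty$, and are therefore $O(1)$.
The positive kernel entries at $s$ have positive limits by (R), so their reciprocals are $O(1)$ as well.

\paragraph{Step 1: State distributions.}
By (\ref{eq:key}), we have $|\mu^{(t)}(s)\,\dot\pi^{(t)}(a|s)|\le\|Kv\|$.
Thus the derivative (\ref{eq:product}) of a summand of (\ref{eq:forward}) is $O(\|\dot\mu^{(t)}\|+\|Kv\|)$ if $\mu^{(t)}(s)>0$.
It is zero if $\mu^{(t)}(s)=0$, by (F1).
Induction from $\dot\mu^{(0)}=0$ gives
\begin{equation}
\label{eq:sensitivity}
\|\dot\mu^{(t)}\|=O(\|Kv\|),\qquad0\le t\le T.
\end{equation}

\paragraph{Step 2: Fisher information.}
On a trajectory of positive probability, (\ref{eq:q}) gives
\[
\dot q/q=\sum_{t<T}\big(\dot\pi_t/\pi_t+\dot p_t/p_t\big).
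\]
Each of these $2T$ terms is the logarithmic derivative of the conditional pmf of one entry of the trajectory given the earlier entries.
Its conditional mean is the sum of the derivatives of that pmf over its support.
This is zero, because the pmf has total mass one and its zero entries have derivative zero by (F1).
The terms are therefore martingale differences, hence orthogonal, and
\begin{equation}
\label{eq:chain}
v^\top Fv=v^\top Kv+\sum_{t<T}\E\big[(\dot p_t/p_t)^2\big].
\end{equation}
By the opening bounds, $1/p_t=O(1)$ and $\dot p_t=O(\|\dot\mu^{(t)}\|)$.
So by (\ref{eq:sensitivity}) the last sum lies between $0$ and $c\|Kv\|^2=c\,v^\top K^2v$ for some constant $c>0$.
That is, $K\preceq F\preceq K+cK^2$.

\paragraph{Step 3: Inversion.}
These inequalities show that $F$ and $K$ have the same null space, on which $F^\dagger$ and $K^\dagger$ vanish.
On its orthogonal complement both matrices are positive definite, and (F2) gives
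\[
K^{-1}\succeq F^{-1}\succeq(K+cK^2)^{-1}=K^{-1}-c\,(I+cK)^{-1}\succeq K^{-1}-cI.
\]
Hence $0\preceq K^\dagger-F^\dagger\preceq cI$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By (S) and smoothness, the rewards at states of positive probability and their gradients are $O(1)$ for $0\le t\le T$.
The estimate in Step~1 therefore also applies to each summand of (\ref{eq:J}).
With (\ref{eq:sensitivity}) it gives $|v^\top\nabla J|=O(\|Kv\|)$ for all $v$, so $\|\nabla J\|=O(\|K\|)$.
The matrix in parentheses in (\ref{eq:block}) is a polynomial in $\theta^{(t)}_z$ that vanishes at every point mass, so $\|K\|=O(\|\theta(\gamma_n)-\theta^*\|)$.
By Proposition~\ref{prop:sandwich},
\[
\big\|\widehat\nabla J-\widetilde\nabla J\big\|=\big\|(K^\dagger-F^\dagger)\nabla J\big\|\le c\,\|\nabla J\|=O\big(\|\theta(\gamma_n)-\theta^*\|\big),
\]
as claimed. \qed

\begin{thebibliography}{99}

\bibitem{AKLM}
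A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan.
On the theory of policy gradient methods: Optimality, approximation, and distribution shift.
\emph{Journal of Machine Learning Research} 22 (2021). arXiv:1908.00261.

\bibitem{Amari}
S.~Amari.
Natural gradient works efficiently in learning.
\emph{Neural Computation} 10 (1998), 251--276.

\bibitem{BS}
J.~A. Bagnell and J.~Schneider.
Covariant policy search.
\emph{Proceedings of the 18th International Joint Conference on Artificial Intelligence} (2003), 1019--1024.

\bibitem{BPS}
J.~K. Baksalary, F.~Pukelsheim, and G.~P.~H. Styan.
Some properties of matrix partial orderings.
\emph{Linear Algebra and its Applications} 119 (1989), 57--85.

\bibitem{BrysonHo}
A.~E. Bryson and Y.-C. Ho.
\emph{Applied Optimal Control}. Blaisdell, 1969.

\bibitem{DHWY}
A.~B. Dieker, S.~T. Hackman, Z.~Wang, and Y.~Yan.
QPLEX decision processes: Formulation via nonlinear Markov chains and optimization via policy gradients.
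arXiv:2605.17149 (2026).

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{Kakade}
S.~Kakade.
A natural policy gradient.
\emph{Advances in Neural Information Processing Systems} 14 (2002), 1531--1538.

\bibitem{McKean}
H.~P. McKean.
A class of Markov processes associated with nonlinear parabolic equations.
\emph{Proceedings of the National Academy of Sciences} 56 (1966), 1907--1911.

\bibitem{MPR}
M.~Meunier, H.~Pham, and C.~Reisinger.
Model-free policy gradient for discrete-time mean-field control.
arXiv:2601.11217 (2026).

\bibitem{MM}
J.~M\"uller and G.~Mont\'ufar.
Geometry and convergence of natural policy gradient methods.
arXiv:2211.02105 (2022).

\bibitem{PVS}
J.~Peters, S.~Vijayakumar, and S.~Schaal.
Reinforcement learning for humanoid robotics.
\emph{Proceedings of the Third IEEE-RAS International Conference on Humanoid Robots} (2003).

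\bibitem{Sutton}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour.
Policy gradient methods for reinforcement learning with function approximation.
\emph{Advances in Neural Information Processing Systems} 12 (2000), 1057--1063.

\bibitem{Zamir}
R.~Zamir.
A proof of the Fisher information inequality via a data processing argument.
\emph{IEEE Transactions on Information Theory} 44 (1998), 1246--1250.

\end{thebibliography}

\end{document}
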